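# The Size of Linear Programs for Generalized Second Price Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a linear program must be to allocate impressions to budgeted advertisers under generalized second price (GSP) payments. With $k$ slots and $A$ advertisers, the standard program has $\binom{A}{k+1}$ variables per impression type, and a known dynamic program yields an equivalent one of size $O(kA^2)$. We show that this size is optimal in the worst case. For every $k\ge 3$, every $A\ge 4k$ and all positive, non-increasing slot quality factors, there are bids for which every exact formulation needs $\Omega(kA^2)$ inequalities. With one or two slots, $5A$ inequalities always suffice. The bids in our lower bound are widely spread, and the bound does not concern approximate formulations.

## 1. Introduction

In a GSP auction, each displayed advertiser pays according to the bid of the next one. An ad network that manages budgets must therefore choose whole *slates* of advertisers, and its allocation LP has a variable for every slate. In their work on solving allocation LPs at massive scale, Bateni, Ciocan, Farias and Mirrokni [n.d., Section 4.2] identify this as a drawback of the approach. They propose a pruning to $\binom Ak$ variables per impression type, and remark that an exact formulation of size such as $O(Ak)$ is unlikely to exist.

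What is the size of the smallest exact formulation? There are reasons to hope that it is nearly linear. The LP depends on a slate only through its $A$-dimensional vector of payments, and a linear function of that vector can be maximized with $O(kA\log A)$ operations by computing planar convex hulls. Moreover, good formulations can be far smaller than obvious ones, as Goemans [2015] showed for the permutahedron.

We determine the worst-case size up to an absolute constant whenever $A\ge4k$. Our contributions are as follows:

1. For $k\le2$, we give an exact formulation with at most $5A$ inequalities. This is optimal up to a constant factor.

2. We show that a third slot makes the size quadratic. For $k=3$ and any positive, non-increasing quality factors, some bids require $\lfloor A/4\rfloor^2$ inequalities.

3. Our main result is that, for every $k\ge3$, every $A\ge4k$ and any such quality factors, some bids require $\Omega(kA^2)$ inequalities. This matches the upper bound from dynamic programming. The formulation may use arbitrary auxiliary variables and may be tailored to the bids. Up to an additive $A$, the bound holds even if it only has to return the correct optimal revenue for each budget vector.

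### 1.1. Literature Review

Our question connects (a) linear programming for sponsored search and (b) lower bounds for extended formulations.

**Slate LPs.** Abrams et al. [2007] formulate budgeted ad delivery as an LP over slates and solve it by column generation. Keerthi and Tomlin [2007] solve the pricing step as a longest path problem in a network with $O(kA^2)$ arcs. The standard passage from dynamic programs to flows (Martin et al. [1990]) turns this into a formulation of the same size. That upper bound is the best we know of, and we do not claim it as new. Goel et al. [2010] study the online problem. We know of no earlier lower bound beyond the dimension, which is at most $A$. Lower bounds for path polytopes do not supply one, since they do not pass to projections.

**Extended Formulations.** Yannakakis [1991] related the size of a formulation to nonnegative rank. Our argument for few slots is a limiting form of the fooling set method; see Fiorini et al. [2013]. Fooling sets can be quadratic in the rank (Friesen et al. [2015]), but in dimension $A$ they cannot exceed $(A+1)^2$, so they cannot give the factor $k$. For that factor we sample random inequalities and bound the mass that one rank-one term can cover. This strategy goes back to lower bounds for set disjointness (Razborov [1992]), and Pelleriti and Pokutta [2026] recently used it for spanning trees. We bound the mass with the sunflower lemma of Erdős and Rado [1960]. Most of our work lies in finding suitable inequalities when each advertiser carries only one coefficient.

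## 2. Linear Programs for GSP Allocation

We use the model of Bateni et al. and fix one impression type with unit demand.

**Bids and slots:** Advertisers $1,\dots,A$ bid $b_1\ge\dots\ge b_A>0$. There are $k<A$ slots, with quality factors $1=\theta_1\ge\dots\ge\theta_k>0$.

**Slates and payments:** A slate is a sequence $S=(a_1<\dots<a_{k+1})$. For $r\le k$, advertiser $a_r$ occupies slot $r$ and pays $\theta_rb_{a_{r+1}}$. Nobody else pays. We write $\pi(S)\in\mathbb R^A$ for the vector of payments.

**Allocation:** The achievable spend vectors form the polytope
$$P(b)=\operatorname{conv}\bigl(\{0\}\cup\{\pi(S):S\text{ a slate}\}\bigr).$$
Given budgets $B\ge0$, the optimal revenue is
$$\operatorname{val}(B)=\max\{\mathbf 1\cdot\sigma:\ \sigma\in P(b),\ \sigma\le B\}.$$

With many impression types, the LP contains one scaled polytope of this kind per type, coupled by the budgets.

### 2.1. Measuring Size

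The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Variables and equations are free of charge. Asking only for the optimal revenue saves at most $A$ inequalities.

**Lemma 1.** *Consider an LP with $R$ inequalities, whose right-hand sides are affine in $B$ and whose other data do not depend on $B$. If its maximum is $\operatorname{val}(B)$ for every $B\ge0$, then $\operatorname{xc}(P(b))\le R+A$.*

*Proof.* We have $\operatorname{val}(B)\le\mathbf 1\cdot B$, with equality exactly when $B\in P(b)$. Treat $B$ as a vector of variables, add $B\ge0$, and require the objective to equal $\mathbf 1\cdot B$. The projection of this system onto $B$ is $P(b)$. ■

## 3. Compact Formulations

**Theorem 1.** *For all bids, $\operatorname{xc}(P(b))\ge A-k$, and:*

1. *If $k\le2$, then $\operatorname{xc}(P(b))\le5A$.*
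2. *If the bids take $g$ distinct values, then $\operatorname{xc}(P(b))=O(kAg)$. In particular, $\operatorname{xc}(P(b))=O(kA^2)$.*

*Proof.* The $A-k$ vectors $\pi(a,a+1,\dots,a+k)$ are linearly independent, and extension complexity is at least the dimension.

For $k=1$, $P(b)$ is the simplex given by $\sigma\ge0$, $\sigma_A=0$ and $\sum_{a<A}\sigma_a/b_{a+1}\le1$.

For $k=2$, let $f_a$ be the first-slot spend of $a\le A-2$. For $2\le c\le A-1$, let $y_c$ be the probability that $c$ occupies the second slot and $q_c$ its spend there. Set $\sigma=f+q$, with missing entries zero, and impose
$$f,y\ge0,\qquad \sum_cy_c\le1,\qquad \theta_2b_Ay_c\le q_c\le\theta_2b_{c+1}y_c,\qquad \sum_{a<c}f_a\ge\sum_{c'\le c}b_{c'}y_{c'},$$
with equality in the last constraint for $c=A-1$. The origin and every slate give feasible points.

Conversely, take a feasible point. In increasing order of $c$, meet a demand $b_cy_c$ from the unused supplies $f_a$ with $a<c$, and let $\gamma_{ac}$ be the amounts sent. The last constraints ensure that this is possible and exhausts the supplies. Now draw the second advertiser $c$ with probability $y_c$. Given $c$, draw the first advertiser $a$ with probability $\gamma_{ac}/(b_cy_c)$, and draw the third from $\{c+1,A\}$ so that its mean bid is $q_c/(\theta_2y_c)$. The expected payment vector is $f+q$.

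For the second part, we adapt the network of Keerthi and Tomlin to ties. For each position $r$ and advertiser $a$, create nodes $(r,a)$ and $[r,a]$. Join $[r,a]$ to $(r,a)$, and also to $[r,a+1]$ if $b_{a+1}=b_a$. For $r\le k$ and each bid value occurring after $a$, join $(r,a)$ to $[r+1,a']$, where $a'$ is the first advertiser after $a$ with that bid. This arc charges $\theta_rb_{a'}$ to $a$. Finally, join a source to every $(1,a)$ and to a sink, and join every $(k+1,a)$ to the sink. The nontrivial source-sink paths correspond to slates, so the unit flows project onto $P(b)$. There are $O(kAg)$ arcs. ■

Two standard observations put the lower bound of the next section in context.

1. *Pricing is nearly linear.* Maximizing $w\cdot\pi(S)$ amounts to the recursion $W_r(a)=\max_{a'>a}\{\theta_rw_ab_{a'}+W_{r+1}(a')\}$. As $a$ decreases, the points $(b_{a'},W_{r+1}(a'))$ arrive sorted by their first coordinate. Maintaining their upper hull and querying it by binary search takes $O(kA\log A)$ operations in total.

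2. *Approximation is cheap for moderate bids.* For $0<\delta\le1$, round every bid up to a power of $1+\delta$, keeping the ranking. Each payment grows by a factor of at most $1+\delta$. An optimal allocation for the rounded bids is therefore feasible for the true bids and earns at least $(1+\delta)^{-2}\operatorname{val}(B)$. Theorem 1 applies with $g=O(1+\delta^{-1}\log(b_1/b_A))$.

## 4. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $k\ge3$, every $A\ge4k$ and all $1=\theta_1\ge\dots\ge\theta_k>0$, there are distinct positive bids $b$ with*
$$\operatorname{xc}(P(b))\ge c\,kA^2.$$

In this section we also allow *short* slates, which have between $2$ and $k$ members and leave the last slots empty. Our inequalities will be valid for all slates and will be evaluated only on full ones. The theorem thus holds whether or not short slates are included in $P(b)$.

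The proof has four steps:

1. Separate the bids into tiers, so that a negative weight can force a slate to leave a tier (Section 4.1). This already handles bounded $k$ (Section 4.2).
2. Isolate $\Omega(kA^2)$ slates, indexed by two advertisers and the slot at which one pays the other's bid (Section 4.3).
3. Attach to each of these slates a random inequality that is slack there but nearly tight at many others (Section 4.4).
4. Show that one rank-one term accounts for only a constant mass of these inequalities (Section 4.5).

We use the following fact (Yannakakis [1991]; in this form, Pelleriti and Pokutta [2026, Lemma 2.1]). Let $P$ be a polytope with more than one point. Let the rows of a matrix $M$ be points of $P$, its columns affine functions nonnegative on $P$, and its entries their values. Then $M$ is a sum of $\operatorname{xc}(P)$ nonnegative matrices of rank at most one.

Each of our columns $C$ will have a *home row* $p$ with $M(p,C)>1/2$. Given a decomposition into $R$ terms, assign $C$ to a term that contributes more than $1/(2R)$ to this entry. Suppose columns $C,C'$ with home rows $p,q$ are assigned to the same term $M'$. Since $M'$ has rank one,
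$$M(q,C)\,M(p,C')\ \ge\ M'(q,C)\,M'(p,C')\ =\ M'(p,C)\,M'(q,C')\ >\ \frac1{4R^2}.\tag{1}$$

It suffices to construct instances with at most $A$ advertisers. Indeed, after adding a new highest bidder, the old polytope is the face on which that bidder pays nothing.

### 4.1. Tiered Instances

Divide the ranking into consecutive *tiers* $1,2,\dots$, and let $\tau(a)$ be the tier of $a$. Give each advertiser a *nominal bid* $\beta(a)>0$, strictly decreasing within each tier. The actual bids are
$$b_a=\beta(a)\,\varepsilon^{2\tau(a)},$$
which are strictly decreasing for small $\varepsilon>0$.

Designate some advertisers as *stoppers*. A *step* $a\to a'$ of a slate is a pair of consecutive members. A slate is *admissible* if it has no step from a stopper to a member of the same tier.

For an admissible slate $S$, define nominal payments $\pi^\circ(S)$ as follows. In a step $a\to a'$ with $a$ in slot $r$, advertiser $a$ pays $\theta_r\beta(a')$ in two cases:

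- $a$ is not a stopper and $\tau(a')=\tau(a)$;
- $a$ is a stopper and $\tau(a')=\tau(a)+1$.

All other nominal payments are zero. Given weights $w\in\mathbb R^A$, the *score* of $S$ is $w\cdot\pi^\circ(S)$.

**Lemma 2.** *Let $w$ vanish on the stoppers, let $\mathcal C$ be the set of admissible slates of maximum score, and suppose this score is positive. Let $N(S)=N_0+\nu\cdot\pi^\circ(S)$ be nonnegative on $\mathcal C$, with $\nu_a\ge0$ for every stopper $a$. Then there are affine functions $f_\varepsilon$, nonnegative at $0$ and at $\pi(S)$ for every slate $S$, such that $f_\varepsilon(\pi(S))\to N(S)$ as $\varepsilon\to0$ for every $S\in\mathcal C$.*

*Proof.* Let $w'=Tw-\nu$. For large $T$, the maximum $\mu$ of $w'\cdot\pi^\circ$ over admissible slates is positive and is attained in $\mathcal C$. Hence $\mu-w'\cdot\pi^\circ(S)=N(S)-\min_{\mathcal C}N$ on $\mathcal C$. Define
$$w^\varepsilon_a=\begin{cases}(w'_a-\varepsilon)\,\varepsilon^{-2\tau(a)-2}&\text{if }a\text{ is a stopper},\\ w'_a\,\varepsilon^{-2\tau(a)}&\text{otherwise.}\end{cases}$$

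We have $w'_a\le0$ on stoppers. So a step from a stopper to a member $a'$ of its own tier contributes at most $-\theta_k\beta(a')/\varepsilon$ to $w^\varepsilon\cdot\pi(S)$. The contribution of any other step $a\to a'$ converges to $w'_a$ times its nominal payment. Thus $w^\varepsilon\cdot\pi(S)$ tends to $w'\cdot\pi^\circ(S)$ if $S$ is admissible, and to $-\infty$ otherwise.

It follows that $\mu_\varepsilon=\max\{0,\max_Sw^\varepsilon\cdot\pi(S)\}$ tends to $\mu$. Take $f_\varepsilon(\sigma)=\mu_\varepsilon-w^\varepsilon\cdot\sigma+\min_{\mathcal C}N$. ■

### 4.2. A Bounded Number of Slots

**Lemma 3.** *For every $k\ge3$ and all quality factors, there are distinct positive bids with $\operatorname{xc}(P(b))\ge\lfloor A/(k+1)\rfloor^2$.*

*Proof.* Let $n=\lfloor A/(k+1)\rfloor$, $\eta=1/(2k)$ and $\rho=\theta_k/(4k^2)$. Tier 1 is $u_1,v_1,\dots,u_n,v_n$. Tier 2 consists of $n$ blocks of $k-1$ consecutive advertisers. The stoppers are the $v_i$ and the last member of each block. Within a tier, each nominal bid is $\rho$ times the previous one.

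Give a non-stopper $a$ weight $1/\beta(a+1)$ in tier 1 and $\eta/\beta(a+1)$ in tier 2. Stoppers have weight zero. Call a step $a\to a+1$ from a non-stopper *adjacent*. In slot $r$, an adjacent step scores $\theta_r$ in tier 1 and $\eta\theta_r$ in tier 2. Every other step scores at most $\rho$.

Let $S(i,j)$ consist of $u_i,v_i$ and block $j$. Its score is $1+\eta\sum_{r=3}^k\theta_r$. We claim that these slates are the only maximizers. An admissible slate has at most one adjacent step in tier 1, and without one it scores at most $k\eta<1$. With one, its tier 2 steps lie in slots $3,\dots,k$. If one of these slots lacks an adjacent tier 2 step, the slate loses at least $\eta\theta_k$ and regains at most $k\rho<\eta\theta_k$. Otherwise it is some $S(i,j)$.

Let $y_j$ be the first nominal bid in block $j$. On $S(i,j)$, the nominal payments of $u_{i'}$, of $v_{i'}$ and of the first member of block $j'$ are fixed positive multiples of
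$$\mathbf 1[i=i'],\qquad \mathbf 1[i=i']\,y_j,\qquad \mathbf 1[j=j'].$$
For $p=(i_0,j_0)$, Lemma 2 therefore applies to
$$N_p(i,j)=(2-y_j/y_{j_0})^++\mathbf 1[i\ne i_0]\,(y_j/y_{j_0}-2).$$
This equals $(2-y_j/y_{j_0})^+$ if $i=i_0$, and $(y_j/y_{j_0}-2)^+$ otherwise. In particular, $N_p(p)=1$.

Let $q=(i,j)\ne p$. Then $N_p(q)=0$ if $i=i_0$ and $y_j>y_{j_0}$, or if $i\ne i_0$ and $y_j\le y_{j_0}$. Hence $N_p(q)N_q(p)=0$ in all cases.

Take the functions supplied by Lemma 2 as columns, the one for $N_p$ having home row $p$. For small $\varepsilon$, the home entries exceed $1/2$, and the left side of (1) is below $1/(4n^4)$ for all $p\ne q$. A decomposition with $R<n^2$ terms would assign two columns to one term, contradicting (1). ■

### 4.3. Isolating the Slates

Now let $k\ge7$, $m=k-6$ and $n\ge1$. We use $3m+4n+1$ advertisers in four tiers:
$$d_1,e_1,\dots,d_m,e_m\ \Big|\ u_1,v_1,\dots,u_n,v_n\ \Big|\ s_1,t_1,\dots,s_n,t_n\ \Big|\ z_1,\dots,z_{m+1}.$$
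The stoppers are the $e_l$, $v_i$ and $t_j$. For $(i,j,l)\in Q=[n]\times[n]\times[m]$, define the full slate
$$S(i,j,l)=(d_1,\dots,d_l,\ e_l,\ u_i,\ v_i,\ s_j,\ t_j,\ z_l,\dots,z_{m+1}).$$
Here $e_l,u_i,v_i,s_j,t_j$ occupy slots $l+1,\dots,l+5$, and $z_h$ is in position $h+6$.

Let $\kappa=\theta_k/(4k^2)$. In tiers 2, 3 and 4, the nominal bids start at $1$ and fall geometrically. The ratio is $\kappa^3$ in tiers 2 and 4, and $\lambda\in(0,\kappa^3]$ in tier 3. We choose $\lambda$ in Section 4.4.

**Lemma 4.** *For every such $\lambda$, there are nominal bids for tier 1 and weights vanishing on the stoppers for which the admissible slates of maximum score are exactly the $S(i,j,l)$. The maximum is positive.*

*Proof.* Set
$$w(u_i)=\frac1{\beta(v_i)},\qquad w(s_j)=\frac1{\beta(t_j)},\qquad w(z_h)=\frac{\kappa+h\kappa^2}{\beta(z_{h+1})}\quad(h\le m),$$
and give weight zero to $z_{m+1}$ and the stoppers.

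*The last three tiers.* Fix $l$, and consider admissible slates that begin with $d_1,\dots,d_l,e_l$. We claim that their score in slots $l+1,\dots,k$ is at most
$$V_l=\theta_{l+2}+\theta_{l+4}+\sum_{h=l}^m\theta_{h+6}(\kappa+h\kappa^2),$$
with equality exactly for the $S(i,j,l)$.

Call $u_i\to v_i$ and $s_j\to t_j$ *pair steps*. By admissibility there is at most one of each kind. The other steps from tiers 2 and 3 score at most $k\kappa^3$ in total, and each step from tier 4 scores at most $2\kappa$. With fewer than two pair steps, the score is thus at most $\theta_{l+2}+3k\kappa<V_l$.

If there are two pair steps, they score at most $\theta_{l+2}+\theta_{l+4}$, and tier 4 appears only in positions $l+6$ and later. There are two cases:

1. The slate is short. Then nobody pays in slot $k$, and the score is at most $V_l-\kappa\theta_k+k^2\kappa^2+k\kappa^3<V_l$.

2. The slate is full. Then $z_h$ can be in position $r$ only if $h\le r-6$, since $k+1-r$ members must follow it. In every slot, tier 4 therefore scores at most what it does in $S(i,j,l)$. If position $l+6$ does not hold $z_l$, tier 4 falls short in that slot by at least $\kappa^2\theta_k>k\kappa^3$. If it does hold $z_l$, the slate is some $S(i,j,l)$.

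This proves the claim.

*The first tier.* We choose $w(d_l)$, $\beta(e_l)$ and $\beta(d_l)=2\beta(e_l)$ for $l=m,\dots,1$, maintaining the following invariant. Among admissible slates that begin with $d_1,\dots,d_l$, the score in slots $l,\dots,k$ is maximized exactly by the $S(i,j,l')$ with $l'\ge l$, and the maximum $U_l$ exceeds all of $V_1,\dots,V_m$. This part of the score depends only on data already chosen.

For $l=m$, set $\beta(e_m)=1$. Advertiser $d_m$ scores only when followed by $e_m$, so a large $w(d_m)$ establishes the invariant.

For $l<m$, write $W=\theta_lw(d_l)$. The best score in slots $l,\dots,k$ is:

- $W\beta(e_l)+V_l$, if $d_l$ is followed by $e_l$;
- $W\beta(d_{l+1})+U_{l+1}$, if it is followed by $d_{l+1}$;
- at most $W\beta(e_{l+1})$ plus a constant independent of $W$ and $\beta(e_l)$, in all other cases.

Choose $W>0$ so large that the second quantity exceeds the third. Then set
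$$\beta(e_l)=\beta(d_{l+1})+(U_{l+1}-V_l)/W>\beta(d_{l+1}).$$
The first two quantities are now equal, which preserves the invariant.

When choosing $w(d_1)$, also make it so large that $U_1$ exceeds the score of every admissible slate omitting $d_1$. Those scores depend on neither $w(d_1)$ nor $\beta(e_1)$. ■

We next identify the functions available on these slates. Put
$$x_i=\beta(u_i),\qquad y_j=\beta(s_j),\qquad \zeta_l=\beta(z_l)\,\theta_{l+5}/\theta_{l+4}.$$
The $x_i$ are distinct, and $y_{j+1}=\lambda^2y_j$. The $\zeta_l$ are also distinct, because $\zeta_{l+1}\le\kappa^3\beta(z_l)<\theta_k\beta(z_l)\le\zeta_l$.

**Lemma 5.** *Let $\phi_1,\dots,\phi_6$ be arbitrary real functions with $\phi_4\ge0$. On $Q$, the function*
$$\phi_1(l)+\phi_2(l)x_i+\theta_{l+2}\phi_3(i)+\theta_{l+3}\phi_4(i)y_j+\theta_{l+4}\phi_5(j)+\theta_{l+4}\phi_6(j)\zeta_l\tag{2}$$
*equals $\nu\cdot\pi^\circ(S(i,j,l))$ for some $\nu$ that is nonnegative on the stoppers.*

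*Proof.* For $h\le m$, the nominal payment of $z_h$ is a fixed positive multiple of $\mathbf 1[l\le h]$. These indicators span all functions of $l$, which gives the first term. The payments of $e_{l'},u_{i'},v_{i'},s_{j'},t_{j'}$ are, respectively, fixed positive multiples of
$$\mathbf 1[l=l']x_i,\quad \mathbf 1[i=i']\theta_{l+2},\quad \mathbf 1[i=i']\theta_{l+3}y_j,\quad \mathbf 1[j=j']\theta_{l+4},\quad \mathbf 1[j=j']\theta_{l+4}\zeta_l.$$
They give the other five terms, and the stoppers receive the signs of $\phi_2,\phi_4,\phi_6$.

It remains to make $\phi_2,\phi_6\ge0$ without changing (2). For large $T$, add $T\theta_{l+2}$ to $\phi_2(l)$ and subtract $Tx_i$ from $\phi_3(i)$. Likewise, add $T$ to $\phi_6(j)$ and subtract $T\theta_{l+4}\zeta_l$ from $\phi_1(l)$. ■

### 4.4. Random Inequalities

Regard the three index sets of $Q$ as disjoint, so that each $q\in Q$ is a set of three indices. A *coloring* $\chi$ assigns a color in $\{0,1,2\}$ to each of the $2n+m$ indices. Recall that a tournament contains exactly one of the arcs $p\to q$ and $q\to p$ for each pair $p\ne q$.

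**Lemma 6.** *For sufficiently small $\lambda$, there are a tournament on $Q$ and functions $N_{p,\chi}\ge0$ of the form (2) with $\phi_4\ge0$, one for each $p\in Q$ and each coloring $\chi$, such that:*

1. *$N_{p,\chi}(p)=1$.*
2. *For each arc $p\to q$, there is a coloring $\chi_{pq}$ of $q\setminus p$ such that, whenever $\chi$ extends $\chi_{pq}$ and $\chi'$ is arbitrary,*
$$N_{p,\chi}(q)\,N_{q,\chi'}(p)<\frac1{4|Q|^2}.$$

*Proof.* Choose $K$ so that distinct values of $Kx_i$, and distinct values of $K\zeta_l$, differ by at least $1$. This choice does not depend on $\lambda$.

Fix $p=(i_0,j_0,l_0)$ and $\chi$. Let $\bar\chi$ be $\chi$ with the three indices of $p$ recolored $0$. For $q=(i,j,l)$, write
$$X=K(x_i-x_{i_0}),\qquad Y=\lambda^2y_j/y_{j_0},\qquad Z=K(\zeta_l-\zeta_{l_0}),\qquad \alpha_r=\theta_{l+r}/\theta_{l_0+r},$$
$$I=\mathbf 1[X>0\text{ and }\bar\chi(i)=1],\qquad J=\mathbf 1[\bar\chi(j)=1],\qquad L=\mathbf 1[\bar\chi(l)=1].$$
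Note that $Y\ge1$ if $y_j>y_{j_0}$, and $Y\le\lambda^2$ otherwise. With $X^\pm=\max\{\pm X,0\}$, and similarly for $Z$, define $N_{p,\chi}(q)=F+G$, where
$$F=\alpha_2\bigl(X^+-I+(1-L)(1-X)\bigr)+\alpha_3IY,$$
$$G=\alpha_4\bigl(2Z^-+\bar\chi(j)Z-J\min\{1,Y\}\bigr).$$

*Form.* In $F$, the term $\alpha_2(X^+-I)$ contributes to $\phi_3$, and $\alpha_2(1-L)(1-X)$ contributes to $\phi_1$ and $\phi_2$. The term $\alpha_3IY$ gives $\phi_4\ge0$. The function $G$ contributes to $\phi_1,\phi_5$ and $\phi_6$.

*Nonnegativity.* The bracket in $F$ is $X^+-I$ if $L=1$, and $X^-+1-I$ if $L=0$. Since $I=1$ implies $X\ge1$, we have $F\ge0$. Next,
$$G/\alpha_4=\begin{cases}\bar\chi(j)Z-J\min\{1,Y\}&\text{if }Z\ge1,\\ (2-\bar\chi(j))|Z|-J\min\{1,Y\}&\text{if }Z\le-1,\end{cases}$$
which is nonnegative in both cases. The remaining case is $l=l_0$. There $L=0$ and all $\alpha_r=1$, so
$$F+G=X^-+(1-I+IY)-J\min\{1,Y\}\ge0.$$
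At $q=p$ this equals $1$.

*The tournament.* Draw $p\to q$ when the signs of $(x_i-x_{i_0},\ y_j-y_{j_0},\ \zeta_l-\zeta_{l_0})$ appear in Table 1.

Table 1: Colors that make $N_{p,\chi}(q)$ vanish or nearly vanish.

| Signs | Required colors | $N_{p,\chi}(q)$ |
|---|---|---|
| $(-\text{ or }0,\ \text{any},\ +)$ | $\bar\chi(j)=0,\ \bar\chi(l)=1$ | $0$ |
| $(+,\ 0,\ +)$ | $\bar\chi(i)=1,\ \bar\chi(l)=0$ | $\alpha_3\lambda^2$ |
| $(-,\ +\text{ or }-,\ -)$ | $\bar\chi(j)=2,\ \bar\chi(l)=1$ | $0$ |
| $(0\text{ or }+,\ +,\ 0)$ | $\bar\chi(i)=0,\ \bar\chi(j)=1$ | $0$ |
| $(+,\ 0,\ 0)$ | $\bar\chi(i)=1$ | $\lambda^2$ |
| $(+,\ -,\ 0)$ | $\bar\chi(i)=1,\ \bar\chi(j)=1$ | $0$ |

The table lists 13 sign vectors, one from each opposite pair of nonzero sign vectors, so it defines a tournament. Its last column follows by substitution in the formulas above. An index shared by $p$ and $q$ is only ever required to have color $0$, which holds automatically. The requirements can therefore be met by a coloring $\chi_{pq}$ of $q\setminus p$.

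*The product bound.* Only the two nonzero entries need attention. Both are at most $\lambda^2/\theta_k$, and in both cases $p$ and $q$ share their second index. Hence $Y=\lambda^2\le1$ in the formula for $N_{q,\chi'}(p)$. Since $K$, the $x_i$ and the $\zeta_l$ do not depend on $\lambda$, we get $N_{q,\chi'}(p)\le C_0$ for a number $C_0$ independent of $\lambda$. Choose $\lambda$ so that $C_0\lambda^2/\theta_k<1/(4|Q|^2)$. ■

### 4.5. Counting Rank-One Terms

A *sunflower* is a family of distinct sets whose pairwise intersections are all equal. By Erdős and Rado [1960], any family of more than $6(s-1)^3$ distinct three-element sets contains a sunflower with $s$ members. Define the absolute constant
$$\Gamma=\sum_{h\ge0}6(2h+1)^3(26/27)^h<\infty.$$

**Lemma 7.** *For $k\ge7$, $n\ge1$ and all quality factors, there are distinct positive bids for $3m+4n+1$ advertisers with $\operatorname{xc}(P(b))\ge n^2m/\Gamma$.*

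*Proof.* Choose $\lambda$ by Lemma 6, and then the first tier by Lemma 4. By Lemma 5, we may apply Lemma 2 to each $N_{p,\chi}$. Evaluate the resulting functions on the slates $S(q)$ to form a matrix $M$, in which column $(p,\chi)$ has home row $p$.

There are finitely many entries, and each converges as $\varepsilon\to0$. Fix $\varepsilon$ so small that all home entries exceed $1/2$ and the strict inequalities of Lemma 6 hold for $M$.

Let $R=\operatorname{xc}(P(b))$. We may assume $R\le|Q|$. Decompose $M$ into $R$ terms and assign the columns to terms as in (1). Fix one term. For $p\in Q$, let $\omega(p)$ be the probability that column $(p,\chi)$ is assigned to this term when $\chi$ is uniformly random. Let $Q'=\{p:\omega(p)>0\}$. We show that $\sum_p\omega(p)\le\Gamma$.

Suppose $(p,\chi)$ is assigned to the term, and $p\to q$ with $q\in Q'$. Some column $(q,\chi')$ is also assigned to it. By (1) and the product bound, $\chi$ cannot extend $\chi_{pq}$.

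For $p\in Q'$, let $h(p)$ be the largest number of out-neighbors $q\in Q'$ whose sets $q\setminus p$ are pairwise disjoint. For such neighbors, the events that $\chi$ extends $\chi_{pq}$ are independent, and each has probability at least $1/27$. Hence
$$\omega(p)\le(26/27)^{h(p)}.$$

We claim that at most $6(2h+1)^3$ elements of $Q'$ have $h(p)=h$. Otherwise, these elements contain a sunflower with $2h+2$ members. In the tournament on that sunflower, some $p$ has at least $h+1$ out-neighbors. Their sets $q\setminus p$ are pairwise disjoint, so $h(p)\ge h+1$, a contradiction.

Summing over $h$ gives $\sum_p\omega(p)\le\Gamma$. For each $p$, the probabilities belonging to the $R$ terms add up to $1$. Therefore $n^2m=|Q|\le R\Gamma$. ■

*Proof of Theorem 2.* For $3\le k\le6$, Lemma 3 gives $\operatorname{xc}(P(b))\ge(A/14)^2$. For $k\ge7$, take $m=k-6\ge k/7$ and $n=\lfloor(A-3m-1)/4\rfloor$. Since $A\ge4k$, we have $n\ge A/16$. Lemma 7 then gives $\operatorname{xc}(P(b))\ge kA^2/(1792\,\Gamma)$. ■

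## 5. Conclusions and Future Directions

For $A\ge4k$, the worst-case size of an exact GSP formulation for one impression type is $\Theta(A)$ with one or two slots and $\Theta(kA^2)$ with three or more. From three slots on, writing the LP down can thus cost a factor of order $A/\log A$ more than pricing one column. We have not optimized the constant in Theorem 2, which is very small. Two questions remain open:

(i) *Moderate bids:* Our instances use widely separated bids, while Theorem 1 shows that few distinct bids give a small formulation. We do not know the exact size for evenly spaced bids, even with three slots.

(ii) *Soft budgets:* Stoppers carry negative weights, which correspond to dual prices above one on hard budget constraints. Such prices are unnecessary when overspending is allowed but not billed, so our lower bound does not settle that variant.

## References

Z. Abrams, O. Mendelevitch, and J. A. Tomlin. Optimal delivery of sponsored search advertisements subject to budget constraints. In *ACM EC*, pages 272–278, 2007.

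M. Bateni, D. F. Ciocan, V. Farias, and V. Mirrokni. A distributed solver for massive scale resource allocation linear programs. Manuscript, n.d.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313:67–83, 2013.

M. Friesen, A. Hamed, T. Lee, and D. O. Theis. Fooling-sets and rank. *European Journal of Combinatorics*, 48:143–153, 2015.

A. Goel, M. Mahdian, H. Nazerzadeh, and A. Saberi. Advertisement allocation for generalized second-pricing schemes. *Operations Research Letters*, 38:571–576, 2010.

M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

S. S. Keerthi and J. A. Tomlin. Constructing a maximum utility slate of on-line advertisements. arXiv:0706.1318, 2007.

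R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

N. Pelleriti and S. Pokutta. A superquadratic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, version of December 9, 2026.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106:385–390, 1992.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
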